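# Iterated Duality for Anticonvex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual of a convex maximization problem is a reverse convex program and vice versa, so dualization can be repeated through the successive duals of a real Banach space. We ask at which stage a solution first appears, for programs which maximize an equivalent norm over the unit ball of another. For Thach's duals, every finite stage occurs in every nonreflexive space. For Penot's duals, built on strict polars, the finite stages occurring in such a space are exactly the even ones. When Thach's duals are continued transfinitely, with unions at limit stages, the first solvable stage, if there is one, is 0 or a countable successor ordinal. All these ordinals occur as soon as the dual space contains $\ell_1$.

**Key words:** Conjugacy, Nonconvex duality, Norm attaining operator, Reflexivity, Reverse convex program, Strict polar, Transfinite dual

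## 1. Introduction

This paper concerns the existence of solutions to the duals of the programs

$$(\mathcal M)\quad \text{maximize } f(x)\ :\ x\in F,$$
$$(\mathcal R)\quad \text{minimize } f(x)\ :\ x\in X\setminus C,$$

where $X$ is a real Banach space and $f$, $F$, $C$ are convex. Thach [12, 13] and Penot [11] attach to each of these anticonvex programs a dual of the other type. Their constructions use the conjugate

$$f^\wedge(y):=\sup\{-f(x):\ \langle x,y\rangle\geq 1\}$$

together with the polar $F^o$ or the strict polar $F^\wedge:=\{y:\langle x,y\rangle<1\ \ \forall x\in F\}$. In [11], Section 5, the dual is dualized once more within a fixed dual pair, which leads back to $X$. It is also pointed out in [11] that the choice between a predual and the strong dual matters.

If the strong dual is always chosen, one obtains an endless sequence of programs on $X,X^*,X^{**},\dots$. For the data considered below they all have the same value up to sign, but a dual may have a solution when its predecessors have none. How many times may one have to dualize before a solution appears? One might expect two or three steps to exhaust what weak\* compactness can give.

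We show that there is no such bound, even when $f$ is an equivalent norm and $F$ is the unit ball of an equivalent norm. For these programs, call *depth* the first stage at which Thach's dual is solvable. Our results are the following.

- In every nonreflexive space, every nonnegative integer is the depth of a program (Proposition 4.1).
- In every nonreflexive space, the finite stages at which Penot's strict duals can first become solvable are exactly the even ones (Proposition 4.2).
- If Thach's duals are continued transfinitely and one of them is solvable, the depth is 0 or a countable successor ordinal. All these ordinals occur if $X^*$ contains $\ell_1$ (Propositions 5.1 and 5.2).

For such data, solvability of the $k$-th dual means that the $k$-th adjoint of an operator attains its norm, and the first two orders have been studied in that language. Order one is separated from order zero by James' theorem [6]. Lindenstrauss [9] and Zizler [14] proved that the operators whose second, respectively first, adjoint attains its norm are dense. The closest work is the recent paper of Dantas, Jung and Martín [3], which compares these two classes. The device of damping a weak\* convergent sequence by factors tending to 1, which we also use, appears there. We claim no novelty for the distinction between orders one and two. To our knowledge, the strictness of the whole hierarchy and its transfinite length have not been determined before.

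The main point is to prove that *no* earlier dual has a solution, since the higher dual balls admit no usable description. We descend from a supposed solution to $X\times X^*$ by successive weak\* approximations, and show that each approximation accounts for at most one alternation in a pattern of interlaced integers. Interlaced tuples were used by Kalton [8] in connection with iterated duals and coarse embeddings. Our transfinite patterns are in the spirit of the Schreier families of [1].

Section 2 introduces the iterated duals. Section 3 relates their solvability to interlacing. Finite and transfinite depths are treated in Sections 4 and 5, and Section 6 contains applications.

## 2. The iterated duals

A *normed program* on $X$ is a problem $(\mathcal M)$ with $f=q$ and $F=\{p\leq 1\}$, where $p$ and $q$ are equivalent norms on $X$. Its value is denoted by $V$.

Set $X_0:=X$ and $X_{\alpha+1}:=X_\alpha^*$. Limit ordinals count as even, and for a limit $\lambda$ we let $X_\lambda$ be the union of the $X_\beta$ with $\beta<\lambda$ even. Since the duality of [11] only requires normed spaces, we do not complete this union. The norms $p,q$ induce norms $p_\alpha,q_\alpha$ on $X_\alpha$.

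By induction, each $X_\beta$ is a subspace of every later space of the same parity, isometrically for both norms, and any two spaces of opposite parities are paired compatibly with these inclusions. The inclusion $X_\beta\subset X_{\beta+2}$ is the canonical one. If $\beta<\lambda$ is odd and $\lambda$ is a limit, an element of $X_\beta$ is paired with all even spaces below $\lambda$, and so defines an element of $X_{\lambda+1}$. We write the pairing in either order. For a successor $\alpha$, the weak\* topology of $X_\alpha$ is $\sigma(X_\alpha,X_{\alpha-1})$.

Thach's dual of $(\mathcal M)$ minimizes $f^\wedge$ outside $\operatorname{int}F^o$, and his dual of $(\mathcal R)$ maximizes $f^\wedge$ on $C^o$. These are the problems $(\mathcal N)$ and $(\mathcal T)$ of [11]. Away from 0, the conjugate of $q_\alpha$ is $-1/q_{\alpha+1}$ and that of $-1/q_\alpha$ is $q_{\alpha+1}$. The iterated duals are therefore

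$$(\mathcal M_\alpha)\quad \text{maximize } q_\alpha(x)\ :\ p_\alpha(x)\leq 1\qquad(\alpha \text{ even}),$$
$$(\mathcal M_\alpha)\quad \text{minimize } -1/q_\alpha(y)\ :\ p_\alpha(y)\geq 1\qquad(\alpha \text{ odd}).$$

Put $K_\alpha:=\{p_\alpha\leq1\}$ for $\alpha$ even and $K_\alpha:=\{q_\alpha\leq 1\}$ for $\alpha$ odd.

**PROPOSITION 2.1.** *(a) For a successor $\alpha\geq2$, the set $K_\alpha$ is weak\* compact, and the union of the $K_\beta$ with $\beta<\alpha$ of the same parity is weak\* dense in it.*

*(b) The supremum of the pairing on $K_\alpha\times K_{\alpha+1}$ is $V$. It is attained iff $(\mathcal M_\alpha)$ is solvable.*

*(c) If $(\mathcal M_\alpha)$ is solvable, so are all later problems. If moreover $\alpha$ is a limit, some earlier problem is solvable.*

*Proof.* (a) The set $K_\alpha$ is a dual unit ball. The union is convex and symmetric, and it norms $X_{\alpha-1}$, so the bipolar theorem applies.

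(b) The inequality $q\leq Vp$ gives inductively $q_\alpha\leq Vp_\alpha$ for even $\alpha$ and $p_\alpha\leq Vq_\alpha$ for odd $\alpha$. Hence the pairing is at most $V$, a bound already approached on $K_0\times K_1$. By the Hahn–Banach theorem, the maximum of $\langle u,\cdot\rangle$ on $K_{\alpha+1}$ is $q_\alpha(u)$ for even $\alpha$ and $p_\alpha(u)$ for odd $\alpha$. By homogeneity, solving $(\mathcal M_\alpha)$ amounts to maximizing this function on $K_\alpha$.

(c) The first assertion follows from (b) and the inclusions. A solution at a limit stage lies in an earlier even space and is a solution there. □

A pair at which the pairing of (b) equals $V$ will be called *optimal*.

**DEFINITION 1.** The *depth* of a normed program is the least ordinal $\alpha$ such that $(\mathcal M_\alpha)$ is solvable, or $\infty$ if there is none.

The duals $(\mathcal M^\wedge)$ and $(\mathcal R^\wedge)$ of [11] give a second sequence, which we consider for finite $k$ only. Put $F^{[0]}:=F$ and $F^{[k+1]}:=(F^{[k]})^\wedge\subset X_{k+1}$. The problem $(\mathcal M_k^\wedge)$ maximizes $q_k$ on $F^{[k]}$ if $k$ is even, and minimizes $-1/q_k$ on $X_k\setminus F^{[k]}$ if $k$ is odd. The *strict depth* is the least $k$ for which it is solvable, or $\infty$.

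**PROPOSITION 2.2.** *A solution to $(\mathcal M_k^\wedge)$ is a solution to $(\mathcal M_k)$. A finite strict depth is even.*

*Proof.* By induction, $\{p_k<1\}\subset F^{[k]}\subset\{p_k\leq1\}$. So the feasible set of $(\mathcal M_k^\wedge)$ is dense in that of $(\mathcal M_k)$, which proves the first assertion.

For the second we argue as in [11], Proposition 4.2. Let $k$ be odd and let $y$ solve $(\mathcal M_k^\wedge)$, so that $q_k(y)=1/V$. Some $x\in F^{[k-1]}$ satisfies $\langle x,y\rangle\geq1$. Then $q_{k-1}(x)\geq V$, and $x$ solves $(\mathcal M_{k-1}^\wedge)$. □

## 3. Solvability and interlacing

In this section $\alpha\geq2$ is a countable successor ordinal. A *label* is a successor ordinal $\beta$ with $2\leq\beta\leq\alpha+1$. Fix a map $\kappa$ from the labels to $\mathbb N=\{1,2,\dots\}$ with finite fibres and with $\kappa(2)=1$. If $\alpha$ is finite, take $\kappa\equiv1$.

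**DEFINITION 2.** An even (resp. odd) *word* is a sequence $s=((\beta_1,n_1),\dots,(\beta_r,n_r))$ of even (resp. odd) labels $\beta_i$ and even (resp. odd) positive integers $n_1<\dots<n_r$, formed by the following rule. The label $\beta_1$ is the one of $\alpha,\alpha+1$ having the given parity. The label $\beta_{i+1}$ is the largest label $\gamma<\beta_i$ of that parity with $\kappa(\gamma)\leq n_i$. The word ends when there is no such $\gamma$.

We call $s(\beta_i):=n_i$ the *index* of $\beta_i$. An even word $s$ and an odd word $t$ are *interlaced* if, when their entries are listed together by decreasing labels, the indices increase. The index of the label $\alpha+1$ in the pair is denoted by $\nu(s,t)$.

For finite $\alpha=k$, a word contains all labels of its parity. Interlacing then reads $n_{k+1}<n_k<\dots<n_2$, where $n_i$ is the index of $i$, and $\nu=n_{k+1}$. In general words have the following properties.

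**(W1)** If $\beta$ occurs in $s$, and $\gamma\leq\beta$ is a label of the same parity with $\kappa(\gamma)\leq s(\beta)$, then $\gamma$ occurs in $s$ and $s(\gamma)\geq s(\beta)$. Indeed, the rule can neither skip $\gamma$ nor stop above it.

**(W2)** A word is determined by its set of indices, and the closure $\Omega$ in $\{0,1\}^{\mathbb N}$ of the family of these sets consists of finite sets. To see this, let $S$ be an infinite set of integers of one parity and apply the rule to its increasing enumeration. As the labels decrease, the rule stops at some $n_r$. No index set agrees with $S$ up to the element of $S$ following $n_r$.

An initial segment $s$ of a word, possibly empty or complete, is a *partial word*, and it keeps the parity of that word. If $s$ is incomplete, $\ell(s)$ denotes the next label and $sn$ denotes $s$ followed by $(\ell(s),n)$. For a complete word we put $\ell(s):=0$ if it is even and $\ell(s):=1$ if it is odd.

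A pair $(s,t)$ of partial words of opposite parities is *regular* if the label $\alpha+1$ occurs in it, its indices increase as its labels decrease, and all its labels exceed $\ell(s)$ and $\ell(t)$. For complete words, regular means interlaced.

**PROPOSITION 3.1.** *Suppose there are $g_s\in K_0$ and $h_t\in K_1$, indexed by the even and the odd words respectively, such that*

$$\langle g_s,h_t\rangle\geq V-1/\nu(s,t)\quad\text{whenever $s$ and $t$ are interlaced.}\tag{3.1}$$

*Then $(\mathcal M_\alpha)$ is solvable. For finite $\alpha$ the converse holds.*

*Proof.* Fix a free ultrafilter on the even integers and one on the odd integers. For a complete word $s$, let $u_s$ be $g_s$ or $h_s$. For an incomplete one define, by recursion on $\ell(s)$,

$$u_s:=\lim_n u_{sn}\in K_{\ell(s)},\tag{3.2}$$

the weak\* limit being taken along the appropriate ultrafilter.

We claim that $\langle u_s,u_t\rangle\geq V-1/\nu(s,t)$ for every regular pair, and argue by induction on $\max(\ell(s),\ell(t))$. If this maximum is 1, the claim is (3.1). Otherwise, say $\ell(s)>\ell(t)$. Then $u_t\in X_{\ell(s)-1}$, so $\langle u_s,u_t\rangle=\lim_n\langle u_{sn},u_t\rangle$. For large $n$ the pair $(sn,t)$ is regular, with the same $\nu$ and a smaller maximum. The claim follows.

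Now let $s,t$ be the two empty words, with $\ell(s)=\alpha+1$ and $\ell(t)=\alpha$. The pair $(sn,t)$ is regular with $\nu=n$. Hence $\langle u_s,u_t\rangle\geq V$, and this pair is optimal.

Conversely, let $\alpha=k$ be finite, and attach an optimal pair in $K_k\times K_{k+1}$ to the empty words. For $i=k+1,k,\dots,2$ in turn, for each $s$ with $\ell(s)=i$ and each admissible $n$, choose $u_{sn}\in K_{i-2}$ such that

$$\langle u_{sn},u_t\rangle>V-1/\nu(sn,t)$$

for all $t$ with $\ell(t)=i-1$ and $(sn,t)$ regular. This is possible because there are finitely many such $t$, the point $u_s$ satisfies these inequalities by the previous stage (by optimality if $i=k+1$), and $K_{i-2}$ is weak\* dense in $K_i$. The last stage gives (3.1). □

We turn to the obstruction. Sets $G\subset X$ and $H\subset X^*$ are said to be *tagged* when an even word is attached to each $g\in G$ and an odd word to each $h\in H$. They *force interlacing* if, with $V:=\sup\{\langle g,h\rangle: g\in G,\ h\in H\}$, the following holds:

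**(F)** For every $N$ there is $\eta>0$ such that, whenever $\langle g,h\rangle>V-\eta$, the tags of $g$ and $h$ are interlaced and have $\nu>N$.

**PROPOSITION 3.2.** *Suppose that the convex hulls of $G$ and $H$ are norm dense in $K_0$ and weak\* dense in $K_1$ respectively. If $G$ and $H$ force interlacing, then $(\mathcal M_{\alpha-1})$ has no solution.*

*Proof. Step 1: lifting.* Let $\mathcal P$ be the weak\* compact set of probability measures on $\Omega$. Pair each element of $G$ with the Dirac mass at the index set of its tag, and let $L^{\rm even}\subset K_0\times\mathcal P$ be the convex hull of these pairs. Define $L^{\rm odd}\subset K_1\times\mathcal P$ from $H$ in the same way.

For a successor $\beta$, let $L_{<\beta}$ be the union of the set $L^{\rm even}$ or $L^{\rm odd}$ having the parity of $\beta$ and of the $L_\gamma$ with $\gamma<\beta$ a successor of that parity. Let $L_\beta$ be the closure of $L_{<\beta}$ in $(K_\beta,\text{weak}^*)\times\mathcal P$. By compactness, Proposition 2.1(a) and induction, $L_\beta$ projects onto $K_\beta$.

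The points of $L^{\rm even}$ and $L^{\rm odd}$ are given *level* 0. The level of any other lifted point is the least $\beta$ such that it belongs to $L_\beta$.

Suppose that $(\mathcal M_{\alpha-1})$ is solvable. Each member of an optimal pair lies in some $K_\beta$ with $\beta\leq\alpha$ a successor. We thus obtain two lifted points, of opposite parities and of levels at most $\alpha$, whose first components have pairing $V$.

*Step 2: descent.* As long as the two levels are not both 0, they are distinct. At step $j=1,2,\dots$, let $\delta_j$ be the higher one. We shall replace the point of level $\delta_j$ by a nearby point of $L_{<\delta_j}$ and keep the other point. Since $\alpha\geq\delta_1>\delta_2>\cdots$, the process ends after $r\geq0$ steps with two points of level 0.

To specify the approximations, put $\theta:=1/10$ and $\theta_j:=2^{-j}\theta$. At the start ($j=0$) and after each step $j$, choose an integer $N_j$, with $N_0<N_1<\cdots$, such that:

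(i) both current measures give mass at least $1-\theta_j$ to $\{S: S\subset[1,N_j]\}$;

(ii) if a further step is needed, $N_j\geq\kappa(\beta)$ for each label $\beta\in\{\delta_{j+1},\delta_{j+1}+1\}$.

Condition (i) can be met by (W2). Once $N_0$ is chosen, fix $\eta$ as in (F) for $N=N_0$. At step $j$ choose the new point so that:

(iii) the pairing changes by less than $\theta_j\eta$;

(iv) the probability of each event depending only on $S\cap[1,N_{j-1}]$ changes by less than $\theta_j$.

These conditions define a neighbourhood of the old point. Indeed, the vector which is kept lies in $X_{\delta_j-1}$, and the events in (iv) are finitely many and clopen.

*Step 3: selection of two words.* The two final points are finite convex combinations. They define independent random elements $g\in G$ and $h\in H$, with tags $s$ and $t$, whose index sets have the final measures as their laws. We estimate three kinds of events.

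By (iii), the nonnegative variable $V-\langle g,h\rangle$ has expectation at most $\theta\eta$. So, by (F) and Markov's inequality, the condition

(A) $s$ and $t$ are interlaced and $\nu(s,t)>N_0$

fails with probability at most $\theta$.

Next consider the condition

(B) for $1\leq j\leq r$, the word whose parity is opposite to that of $\delta_j$ has no index in $(N_{j-1},N_j]$.

The measure of that parity is not changed at step $j$. By (i), just after this step it gives mass at most $\theta_{j-1}$ to the sets meeting $(N_{j-1},N_j]$. By (iv), the later steps add at most $\sum_{i>j}\theta_i\leq\theta_j$. Summing over $j$, we see that (B) fails with probability at most $3\theta$.

Finally, by (i), the condition

(C) all indices of $s$ and $t$ are at most $N_r$

fails with probability at most $2\theta$. As $6\theta<1$, some pair $(s,t)$ satisfies (A), (B) and (C).

*Step 4: contradiction.* By (A), the labels $\alpha$ and $\alpha+1$ occur with indices greater than $N_0$. Suppose, for some $1\leq j\leq r$, that two consecutive labels $\beta,\beta+1$ with $\beta\geq\delta_j$ occur with indices greater than $N_{j-1}$.

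Each of $\delta_j,\delta_j+1$ is at most the one of $\beta,\beta+1$ which has the same parity. By (ii) and (W1), the label $\delta_j+1$ occurs with an index greater than $N_{j-1}$. By (B), this index exceeds $N_j$.

If $\delta_j\geq2$, the label $\delta_j$ occurs for the same reason, and by interlacing its index also exceeds $N_j$. We can then continue with $\beta=\delta_j$. If $\delta_j=1$, then $j=r$.

In all cases some index exceeds $N_r$, contrary to (C). □

The following form is convenient for constructions.

**COROLLARY 3.3.** *Let $G_0\subset X$ and $H_0\subset X^*$ be bounded tagged sets which force interlacing. Suppose their pairings are nonnegative, with supremum $V>0$. For small $\rho>0$, the normed program given by*

$$F:=\overline{\rm co}\,(\pm G_0\cup\rho B_X),\qquad q(x):=\max\Big(\sup_{h\in H_0}|\langle x,h\rangle|,\ \rho\|x\|\Big)$$

*has value $V$ and depth at least $\alpha$. If $G_0$ and $H_0$ contain families satisfying (3.1), its depth is $\alpha$.*

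*Proof.* Put $G:=\pm G_0\cup\rho B_X$ and $H:=\pm H_0\cup\rho B_{X^*}$. Then $K_1$ is the weak\* closed convex hull of $H$. Take $\rho$ so small that each pairing between $G$ and $H$ involving one of the two balls is at most $V/2$.

Give $-g$ the tag of $g$ and $-h$ the tag of $h$, and tag the balls arbitrarily. A vector listed several times keeps any one of its tags. A pairing greater than $V/2$ comes from elements of $\pm G_0$ and $\pm H_0$ with equal signs, so (F) persists. Apply Propositions 3.2, 3.1 and 2.1(c). □

## 4. Programs of finite depth

We use two theorems of James on a nonreflexive Banach space $X$. First, some $y\in X^*$ of norm one does not attain its norm [6]. Second, there are bounded sequences $(x_n)_{n\geq0}$ in $X$ and $(y_m)_{m\geq0}$ in $X^*$ such that

$$\langle x_n,y_m\rangle=1\ \text{ if } m\leq n,\qquad \langle x_n,y_m\rangle=0\ \text{ if } m>n\tag{4.1}$$

(see [7]).

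**PROPOSITION 4.1.** *If $X$ is not reflexive, every integer $k\geq0$ is the depth of a normed program on $X$.*

*Proof.* For $k=0$ take $p=q$. For $k=1$ take $y$ as above and

$$p(x):=\|x\|,\qquad q(x):=\max(|\langle x,y\rangle|,\tfrac12\|x\|).\tag{4.2}$$

The value $V=1$ is not attained, whereas $y\in K_1$ and $p_1(y)=1$.

Let $k\geq2$, and use the words associated with $\alpha=k$. Put $j:=\lfloor k/2\rfloor$. The odd labels are $3,5,\dots,2j+1$, and there are at most $j+1$ even labels. For an even word $s$ and an odd word $t$, set

$$x_s:=\sum_{2\leq 2l\leq k+1}(-1)^{l+1}x_{s(2l)},\qquad y_t:=\sum_{l=1}^j(-1)^{l+1}y_{t(2l+1)}.$$

Let $m_l$ be the number of indices of $s$ greater than $t(2l+1)$. Since $s(2)>s(4)>\cdots$, relation (4.1) gives

$$\langle x_s,y_t\rangle=\sum_{l=1}^j(-1)^{l+1}\,(m_l \bmod 2).$$

This integer lies between $-j$ and $P:=\lceil j/2\rceil$. It equals $P$ iff $m_l\equiv l \pmod 2$ for all $l$.

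Suppose these congruences hold. As $0\leq m_1\leq\dots\leq m_j\leq j+1$, the $m_l$ increase strictly. The even numbers $m_l-l$ are then nondecreasing, with $m_1-1\geq0$ and $m_j-j\leq1$. Hence $m_l=l$ for all $l$, which means precisely that $s$ and $t$ are interlaced. We have shown that

$$\langle x_s,y_t\rangle=P\ \text{ for interlaced words},\qquad \langle x_s,y_t\rangle\leq P-1\ \text{ otherwise.}\tag{4.3}$$

Put $e:=x_0$ and $e^*:=y_0-y_1$. Then $\langle e,e^*\rangle=1$, and $\langle x_n,e^*\rangle=\langle e,y_n\rangle=0$ for $n\geq1$. For a word $s$ of either parity, let $a(s):=k+1-1/s(k+1)$ if $s$ contains the label $k+1$, and $a(s):=1$ otherwise. Define

$$g_s:=x_s+a(s)e,\qquad h_t:=y_t+a(t)e^*.$$

Then

$$\langle g_s,h_t\rangle=\langle x_s,y_t\rangle+k+1-1/\nu(s,t)\geq1.\tag{4.4}$$

We add a perturbation which will serve in the next proof. Let $D:=\{0\}$ if $k$ is odd, and

$$D:=\{0\}\cup\Big\{\pm\frac{x_m-x_{m-1}}{2m}:\ m\geq2\Big\}\quad\text{if $k$ is even.}$$

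In the latter case $\nu(s,t)$ is the least index of $t$. Moreover $\langle x_m-x_{m-1},h_t\rangle$ is $\pm1$ if $m$ is an index of $t$, and 0 otherwise. So in both cases $|\langle d,h_t\rangle|\leq1/(2\nu(s,t))$ for $d\in D$, and

$$0<\langle g_s+d,h_t\rangle\leq\langle x_s,y_t\rangle+k+1-\frac1{2\nu(s,t)}.\tag{4.5}$$

Let $G_0$ consist of the $g_s+d$, tagged by $s$, and let $H_0$ consist of the $h_t$, tagged by $t$. These sets are bounded. By (4.3)–(4.5), the supremum of their pairings is $V=P+k+1$, condition (F) holds with $\eta=1/(2N)$, and (3.1) is satisfied. Corollary 3.3 gives a program of depth $k$. □

**PROPOSITION 4.2.** *If $X$ is not reflexive, the finite strict depths of normed programs on $X$ are exactly the even integers $k\geq0$. Moreover, some normed program on $X$ has depth 1 and strict depth $\infty$.*

*Proof.* Odd integers are excluded by Proposition 2.2, and $k=0$ is obtained with $p=q$. Let $k\geq2$ be even, and take the program constructed above. Its strict depth is at least $k$, by Proposition 2.2.

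Consider the points $u_s$ defined by (3.2) for the partial even words. We claim that $u_s\in F^{[\ell(s)]}$. For the empty word this shows that the solution to $(\mathcal M_k)$ found in Proposition 3.1 also solves $(\mathcal M_k^\wedge)$.

Since $k$ is even, $a(s)=1$ for all even words. Thus $u_s$ is obtained from the formula for $g_s$ by replacing the vector $x_{s(i)}$, for each label $i$ not yet assigned, by the weak\* limit of $(x_n)$ in $X_i$. In particular, for fixed $s$,

$$u_{sn}=v_s\pm x_n,$$

where $v_s$ and the sign do not depend on $n$. Passing to weak\* limits also gives $u_s+D\subset K_{\ell(s)}$.

The claim is clear when $\ell(s)=0$. Let $\ell(s)=i\geq2$, and assume the claim for $i-2$. Take $w\in F^{[i-1]}$ and suppose $\langle u_s,w\rangle\geq1$. Since $p_{i-1}(w)\leq1$, we have $\langle u_s+d,w\rangle\leq1$ for all $d\in D=-D$. Therefore $\langle u_s,w\rangle=1$ and $w$ vanishes on $D$.

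It follows that $\langle x_n,w\rangle$ does not depend on $n\geq1$. So $\langle u_{sn},w\rangle$ does not depend on $n$ either, and it equals its limit 1. This is impossible, because $u_{sn}\in F^{[i-2]}$ and $w\in(F^{[i-2]})^\wedge$. The claim is proved.

For the last assertion, use (4.2). By Proposition 2.1(a), for odd $k$ the set $K_k$ is the convex hull of $\{\pm y\}$ and $\{p_k\leq\frac12\}$. Hence, for even $k$, a solution $z$ to $(\mathcal M_k)$ satisfies $|\langle z,y\rangle|=1$. But $\pm y\in F^{[1]}\subset F^{[3]}\subset\cdots$, so such a $z$ never belongs to $F^{[k]}$. Proposition 2.2 concludes the proof. □

## 5. Programs of transfinite depth

A program may acquire a solution only after all its finite duals have failed. We first bound the stage at which this can happen.

**PROPOSITION 5.1.** *The depth of a normed program on any Banach space is 0, a countable successor ordinal, or $\infty$.*

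*Proof.* Limit ordinals are excluded by Proposition 2.1(c). Suppose an optimal pair exists at some stage. For a point $w$ of one of the sets $K_\beta$, let $|w|$ be the least such $\beta$, points of opposite parities being regarded as distinct. This ordinal is 0 or a successor.

There is a countable set $W$ containing the optimal pair and having the following property. For each $w\in W$ with $|w|\geq2$, there is a sequence $(w_n)$ in $W$, of the parity of $w$ and with $|w_n|<|w|$, such that

$$\langle w_n,z\rangle\to\langle w,z\rangle\quad\text{for all $z\in W$ of the opposite parity with } |z|<|w|.$$

To obtain $W$, use Proposition 2.1(a) to add one approximant for each $w$, each finite set of such points $z$ and each positive rational tolerance. Repeat this countably many times, and then choose diagonal sequences.

The ordinals $|w|\geq2$ with $w\in W$ form a countable well-ordered set. There is therefore a strictly increasing, parity preserving map $\pi$ from this set into the countable successor ordinals $\geq2$. Put $\pi(0):=0$ and $\pi(1):=1$.

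Define $w'\in K_{\pi(|w|)}$ by recursion on $|w|$. If $|w|\leq1$, let $w':=w$. Otherwise let $w'$ be the weak\* limit of $(w_n')$ in $K_{\pi(|w|)}$ along a free ultrafilter.

We have $\langle w',z'\rangle=\langle w,z\rangle$ for all $w,z\in W$ of opposite parities, by induction on $\max(|w|,|z|)$. This is trivial when the maximum is 1. If $|w|>|z|$ and $|w|\geq2$, then $z'\in X_{\pi(|w|)-1}$, so that

$$\langle w',z'\rangle=\lim_n\langle w_n',z'\rangle=\lim_n\langle w_n,z\rangle=\langle w,z\rangle.$$

The image of the optimal pair is thus an optimal pair at a countable stage. □

To see that the bound is sharp we use a theorem of Hagler and Johnson ([5]; see also [4], Chapter XII): if $X^*$ contains $\ell_1$ and $X$ does not, then some weak\* null sequence in $X^*$ is equivalent to the unit vector basis of $\ell_1$. Here containment is up to isomorphism.

**PROPOSITION 5.2.** *If $X^*$ contains $\ell_1$, every countable successor ordinal is the depth of a normed program on $X$.*

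*Proof.* As $X$ is not reflexive, depth 1 is given by Proposition 4.1. Let $\alpha\geq2$ be a countable successor. For the associated even words $s$ and odd words $t$, put

$$b(s,t):=2-1/\nu(s,t)\ \text{ if $s,t$ are interlaced},\qquad b(s,t):=0\ \text{ otherwise.}\tag{5.1}$$

By (W1), every even word $s$ contains the label 2. If $t$ is interlaced with $s$, all its indices are less than $s(2)$. So $b(s,\cdot)$ has finite support.

We look for bounded families $(g_s)$ in $X$ and $(h_t)$ in $X^*$ with $\langle g_s,h_t\rangle=b(s,t)$. Both index sets are countable. If $X$ contains $\ell_1$, let $(g_s)$ be equivalent to its unit vector basis, and obtain $(h_t)$ from the Hahn–Banach theorem.

Otherwise, let $(h_t)$ be a weak\* null family equivalent to that basis. The operator $Q:x\mapsto(\langle x,h_t\rangle)_t$ maps $X$ into $c_0$. Its adjoint is an isomorphic embedding, so $Q$ is onto. The open mapping theorem yields a bounded family $(g_s)$ with $Qg_s=b(s,\cdot)$.

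Tag $g_s$ by $s$ and $h_t$ by $t$. Interlaced pairs with arbitrarily large $\nu$ exist, since a regular pair can be extended, always on the side of the larger $\ell$, until both words are complete. Hence $V=2$. Condition (F) holds with $\eta=1/N$, and (3.1) is clear. Corollary 3.3 applies. □

The proposition covers $c_0$, $\ell_1$, $\ell_\infty$, $C[0,1]$ and $L^1[0,1]$. We do not know whether its hypothesis can be weakened to nonreflexivity.

## 6. Comparisons and applications

**EXAMPLE 6.1** (Higher adjoints). Let $T:X\to Z$ be a nonzero bounded operator between Banach spaces, and let $0<\rho<\|T\|$. Take $p:=\|\cdot\|$ and $q(x):=\max(\|Tx\|,\rho\|x\|)$. By Goldstine's theorem and weak\* compactness, for odd finite $k$,

$$K_k={\rm co}\,\big(T^{(k)}(B_{Z_k})\cup\rho B_{X_k}\big),$$

where $T^{(k)}$ is the $k$-th adjoint. The odd member of an optimal pair must lie in the first of these two sets. So, for every finite $k$, the problem $(\mathcal M_k)$ is solvable iff $T^{(k)}$ attains its norm.

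For $\alpha=k\geq2$, the matrix (5.1) defines an operator $T:\ell_1\to c_0$ by $Te_s:=b(s,\cdot)$. For small $\rho$, the associated program is the one of Corollary 3.3. Thus, for the usual norms of $\ell_1$ and $c_0$, *the $k$-th adjoint of $T$ attains its norm and no earlier adjoint does*. For $k=3$ the operator is

$$Te_{(a,c)}=\Big(2-\frac1a\Big)\sum_{a<m<c,\ m\text{ odd}}e_m\qquad(a<c\text{ even}).$$

Proposition 4.1 gives the same conclusion for the identity map between two equivalent norms on an arbitrary nonreflexive space.

**EXAMPLE 6.2** (A program with no solvable dual). Let $X$ be infinite dimensional. A normalized basic sequence and Hahn–Banach extensions of its coordinate functionals give a bounded biorthogonal system $(e_n,e_n^*)_{n\geq1}$. Take $G_0:=\{(2-1/n)e_n\}$ and $H_0:=\{e_n^*\}$.

Given a countable successor $\alpha\geq2$, tag the $n$-th elements of these sets by interlaced words with $\nu\geq n$. Then (F) holds. The program of Corollary 3.3 does not depend on the tags, so its depth exceeds every countable ordinal. By Proposition 5.1 it is $\infty$.

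If $X$ is reflexive, all the $K_\alpha$ equal $K_0$ or $K_1$. The depths in an infinite dimensional reflexive space are therefore exactly 0 and $\infty$. When $X^*$ contains $\ell_1$, they are exactly 0, the countable successor ordinals and $\infty$. Also, for each fixed integer $k\geq0$, a Banach space is reflexive iff solvability of $(\mathcal M_{k+1})$ implies that of $(\mathcal M_k)$ for every normed program on it.

**EXAMPLE 6.3** (Inscribed balls). In [11], Example 6.4, one seeks the largest open ball centred at 0 and contained in an open convex set $C$. For the norm $p$ and $C:=\{q<1\}$, this is the reverse convex program of minimizing $p$ on $X\setminus C$. Its successive Thach duals maximize $p_1/q_1$, $q_2/p_2,\dots$, up to normalization. They are thus equivalent to $(\mathcal M_1),(\mathcal M_2),\dots$. In every nonreflexive space, for a suitable equivalent norm and a suitable bounded $C$, any prescribed finite number of dualizations is needed before a solution to this problem appears.

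Transfinite duals are usually completed at limit stages, as in Bellenot [2]. Completion changes only the problems $(\mathcal M_\lambda)$ with $\lambda$ a limit. A solution to the completed problem still gives one to $(\mathcal M_{\lambda+1})$. So our examples of depth $\beta+2$, and the countability of the first solvable stage, remain valid under that convention.

Finally, depth should be distinguished from the order of the weak\* derived sets studied by Ostrovskii [10]. There, limits are iterated inside one dual space. Here each stage takes a full weak\* closure in a new space, and the hierarchy arises because the feasible set and the dual ball of the objective are enlarged alternately.

## References

1. Alspach, D.E. and Argyros, S. (1992), Complexity of weakly null sequences, *Dissertationes Math.* 321.
2. Bellenot, S.F. (1982), Transfinite duals of quasireflexive Banach spaces, *Trans. Amer. Math. Soc.* 273: 551–577.
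3. Dantas, S., Jung, M. and Martín, M. (2026), On operators whose adjoints or second adjoints attain their norms, arXiv:2609.00794.
4. Diestel, J. (1984), *Sequences and Series in Banach Spaces*, Springer, New York.
5. Hagler, J. and Johnson, W.B. (1977), On Banach spaces whose dual balls are not weak\* sequentially compact, *Israel J. Math.* 28: 325–330.
6. James, R.C. (1964), Weakly compact sets, *Trans. Amer. Math. Soc.* 113: 129–140.
7. James, R.C. (1964), Weak compactness and reflexivity, *Israel J. Math.* 2: 101–119.
8. Kalton, N.J. (2007), Coarse and uniform embeddings into reflexive spaces, *Quart. J. Math.* 58: 393–414.
9. Lindenstrauss, J. (1963), On operators which attain their norm, *Israel J. Math.* 1: 139–148.
10. Ostrovskii, M.I. (2021), Weak\* closures and derived sets for convex sets in dual Banach spaces, arXiv:2112.04670.
11. Penot, J.-P. (2001), Duality for anticonvex programs, *J. Global Optim.* 19: 163–182.
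12. Thach, P.T. (1991), Quasiconjugates of functions, duality relationship between quasiconvex minimization under a reverse convex constraint and quasiconvex maximization under a convex constraint, and applications, *J. Math. Anal. Appl.* 159: 299–322.
13. Thach, P.T. (1993), Global optimality criterion and a duality with a zero gap in nonconvex optimization, *SIAM J. Math. Anal.* 24: 1537–1556.
14. Zizler, V. (1973), On some extremal problems in Banach spaces, *Math. Scand.* 32: 214–224.
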